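# Stability of Online Recovery of Time-Varying Graph Signals: Exact Conditions and a Barrier for Multi-Lag Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the online recovery scheme of Jiang, Tay, Sun and Ouyang, each snapshot of a graph signal is predicted from previously recovered snapshots and then corrected by solving a Tikhonov problem. The predictor may have any number of lags, with coefficients that are polynomials in the random-walk Laplacian. We ask which predictors never let a fed-back error grow exponentially, and how accurate they can be. For the ℓ₂ penalty with a spline filter of any fixed order, a predictor is stable for all graphs, penalty weights and corruption patterns if and only if its coefficients are scalars and its prediction error filter has nonnegative real part on the unit circle. Over all such predictors, the infimum of the worst relative prediction error on the temporal band [−Ω, Ω] is exactly tan(Ω/4). They therefore gain less than a factor of four over repeating the last snapshot, although unconstrained predictors achieve arbitrarily small error. A lower bound linear in Ω also holds on every fixed graph with fixed weights, if whole snapshots may be lost. Finally, with the ℓ₂ penalty, positive spatial and temporal weights α and β, and no corruption, the diffusion predictor with step τ > 0 is stable on all graphs if and only if the spline order is one and α ≥ 2β²τ².**

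Keywords: Graph signal recovery, Online algorithm, Vector autoregressive model, Stability, Positive real function.

## I. Introduction

A sensor network delivers a sequence of graph signals, and the set of working sensors changes from one snapshot to the next. A missing value can be estimated from neighboring vertices and from the past. The scheme of Jiang, Tay, Sun and Ouyang [1] does both. It forms a vector autoregressive (VAR) prediction and balances it against the current measurements and a spatial smoothness penalty.

The analysis in [1] concerns the iterative solution of the problem at a single time instant. However, the predictor is fitted to training data and then applied to its own recovered outputs. This closes a feedback loop whose gain switches with the corruption pattern. Even if every snapshot problem is solved exactly, the loop may amplify an early error without bound. In this paper we determine when this can happen and what it costs to rule it out.

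### A. Notation

Bold letters denote matrices and vectors, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The set of uncorrupted vertices at time $t$ is $\mathcal M_t\subseteq V$, and $\mathbf B_t$ is the coordinate projection onto it. The sequence $(\mathcal M_t)$ is called a *pattern*. The open unit disc is $\mathbb D$.

### B. Problem statement and related work

Let $\mathbf L$ be the random-walk Laplacian. A *predictor* is a finite list of real polynomials $c_1,\dots,c_P$, and we write $\mathbf C_l=c_l(\mathbf L)$. Given measurements $\mathbf b_t$ and $P$ initial snapshots, the recovery in [1] computes

$$\tilde{\mathbf x}_t=\arg\min_{\mathbf x}\ \tfrac12\|\mathbf B_t(\mathbf x-\mathbf b_t)\|^2+\alpha\|\mathbf H\mathbf x\|_p^p+\beta\Big\|\mathbf x-\sum_{l=1}^P\mathbf C_l\tilde{\mathbf x}_{t-l}\Big\|^2, \tag{I.1}$$

where $p\in\{1,2\}$ and $\mathbf H$ is a highpass graph filter. The freedom to use many lags is presented in [1] as an advantage of the model. Indeed, a bandlimited sequence can be predicted arbitrarily well from enough *true* past samples [2]. Our question is how much of this advantage survives if (I.1) must be stable under every pattern.

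Graph VAR models are studied in [3], [4], and recursive graph filters in [5]. The closest guarantee we know for recursions of the form (I.1) is due to Shi et al. [6, Theorem 1]. It bounds the competitive ratio when $(\sum_l\|\mathbf C_l\|)^2<1+m$, where $2\beta m$ is the strong convexity modulus of the first two terms. Since $m$ can be arbitrarily small, a guarantee for all graphs and patterns needs $\sum_l\|\mathbf C_l\|\le1$. If such a predictor reproduces constants, it can only average the past of a spatially constant signal.

For one time series, substituting predictions for missing samples is known to raise stability problems [7]; see also [8]. Positive realness is a classical *sufficient* condition for feedback stability [9], [10]. For multistep methods it underlies Dahlquist's order barrier [11] and G-stability [12], which are the models for our results. These theories do not give necessity for (I.1), where the feedback can vary only by switching sensors on and off. Divergence caused by a nonsymmetric graph filter, and its repair by a weighted inner product, were shown for plug-and-play ADMM in [13].

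### C. Main contributions

1) For $p=2$, we characterize the predictors that are stable for all graphs, weights and patterns. We do the same for regular graphs, with the polynomial filter also arbitrary. The main step is to show that a moving set of sensors can excite any frequency at which positive realness fails.

2) We prove the sharp lower bound $\tan(\Omega/4)$ on the prediction error of these predictors. A weaker bound, still independent of the number of lags, holds for any fixed graph and weights when whole snapshots may be lost.

3) For the diffusion predictor used in the experiments of [1], we find exactly when the uncorrupted ℓ₂ recursion with a spline filter is stable on all graphs.

### D. Organization

Section II defines stability. Section III treats regular graphs, and Section IV treats arbitrary graphs (see Corollary IV.2 and Theorem IV.3). Section V establishes the prediction barrier (see Theorems V.1 and V.3). Section VI gives examples and Section VII concludes. The proofs are collected in the Appendix.

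## II. Preliminaries

### A. Graphs, filters and predictors

Graphs are finite, connected and undirected, with at least two vertices, positive edge weights and no loops. With adjacency matrix $\mathbf W$ and degree matrix $\mathbf D$, we have $\mathbf L=\mathbf I-\mathbf D^{-1}\mathbf W$. Its spectrum lies in $[0,2]$. A graph is *regular* if $\mathbf D$ is a multiple of $\mathbf I$, in which case $\mathbf L$ is symmetric. All our counterexamples are unweighted.

A *polynomial filter* is $\mathbf H=h(\mathbf L)$, where $h$ is a real polynomial with $h(0)=0$. The *spline filter* of order $n\ge1$ has $h(\lambda)=(\lambda/2)^n$. The *prediction error filter* is

$$a(z,\lambda)=1-\sum_{l=1}^Pc_l(\lambda)z^l,\qquad a_0(z)=a(z,0).$$

A predictor is *scalar* if all the polynomials $c_l$ are constant.

### B. Error propagation

Run (I.1) twice with the same measurements, pattern and initial snapshots. In the second run, add a disturbance $\mathbf d_t$ to the prediction at each time $t\ge0$. Let $\mathbf e_t$ be the second output minus the first, with $\mathbf e_t=\mathbf 0$ for $t<0$. Disturbances cover solver residuals and measurement errors, since an error $\boldsymbol\varepsilon$ in $\mathbf b_t$ is equivalent to $\mathbf d_t=\mathbf B_t\boldsymbol\varepsilon/(2\beta)$.

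**Definition II.1.** The recursion *blows up* under a pattern if $\limsup_t\|\mathbf e_t\|^{1/t}>1$ for some data and some disturbance with finitely many nonzero terms. Otherwise it is *stable* under that pattern.

For $p=2$,

$$\mathbf e_t=\mathbf Q_t\Big(\sum_l\mathbf C_l\mathbf e_{t-l}+\mathbf d_t\Big),\qquad \mathbf Q_t=\Big(\mathbf I+\frac{\mathbf B_t+2\alpha\mathbf H^T\mathbf H}{2\beta}\Big)^{-1}. \tag{II.1}$$

As $\mathbf Q_t$ is invertible, the disturbance can produce any values of $\mathbf e_0,\dots,\mathbf e_{P-1}$. A periodic pattern therefore causes blow-up exactly when the transition matrix of (II.1) over one period has spectral radius above one. For a fixed period, this is an *open condition* on the matrices $\mathbf Q_t$ and $\mathbf C_l$.

## III. Stability on Regular Graphs

We begin with a sufficient condition. Its proof adapts the energy argument of passivity theory and G-stability [9], [12].

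**Theorem III.1.** Suppose that the $\mathbf C_l$ are symmetric and that

$$\mathbf R(\omega):=\mathbf I-\sum_{l}\mathbf C_l\cos l\omega$$

is positive semidefinite for all $\omega$. Then for $p\in\{1,2\}$, every $\mathbf H$, all $\alpha\ge0$, $\beta>0$ and every pattern,

$$\|\mathbf e_t\|\le\|\mathbf d_t\|+2\sum_{s<t}\|\mathbf d_s\|. \tag{III.1}$$

The next theorem gives the converse.

**Theorem III.2.** Let $p=2$ and $\alpha>0$.

(i) Suppose that $\operatorname{Re}a_0(e^{i\omega})<0$ for some $\omega$. For every spline order $n$ and all sufficiently small $\beta>0$, the recursion blows up on some regular graph under a periodic pattern. The fraction of corrupted vertices can be kept below any prescribed positive level.

(ii) Suppose that $\operatorname{Re}a(e^{i\omega},\lambda)<0$ for some $\omega$ and some $\lambda\in[0,2]$. Then there are a cycle graph, a polynomial filter of degree two and a periodic pattern of nonempty sets for which the recursion blows up for all sufficiently small $\beta>0$.

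The idea is to place the working sensors at the zeros of a traveling wave. They never see the wave, but together with the spatial penalty they remove every other component of the error. What remains follows a scalar recursion with coefficients $c_l(\lambda)\cos l\omega$.

**Corollary III.3.** For $p=2$, a predictor is stable for all regular graphs, polynomial filters, weights $\alpha,\beta>0$ and patterns if and only if

$$\operatorname{Re}a(e^{i\omega},\lambda)\ge0\quad\text{for all }\omega\in\mathbb R,\ \lambda\in[0,2]. \tag{III.2}$$

**Remark III.4.** Condition (III.2) consists of linear inequalities in the coefficients. It can be added to the learning problem of [1] without destroying convexity.

## IV. Stability on Arbitrary Graphs

On an irregular graph, $\mathbf L$ is self-adjoint for the degree-weighted inner product, while (I.1) uses the unweighted one. This mismatch can destabilize every graph-dependent predictor, even when no sensor fails.

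**Theorem IV.1.** Let $p=2$, fix a spline order $n$ and $\beta>0$, and suppose that the predictor is not scalar. For every sufficiently small $\alpha>0$, there is a graph on which the recursion blows up with $\mathcal M_t=V$ for all $t$.

Theorems III.1, III.2(i) and IV.1 together give a complete classification.

**Corollary IV.2.** Fix $n\ge1$. The following properties of a predictor are equivalent.

(a) With $p=2$ and the spline filter of order $n$, the recursion is stable for all graphs, all $\alpha,\beta>0$ and all patterns.

(b) The predictor is scalar and $\operatorname{Re}a_0\ge0$ on the unit circle.

(c) The bound (III.1) holds for $p\in\{1,2\}$ and all graphs, filters, weights and patterns.

We call such predictors *unconditionally stable*. There is no intermediate behavior: either a single disturbance is never more than doubled, or on some instance errors grow exponentially.

The experiments in [1] use the *diffusion predictor*, which has $P=1$ and $\mathbf C_1=\mathbf I-\tau\mathbf L$, together with $n=2$. For this predictor we can fix all the parameters.

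**Theorem IV.3.** Let $p=2$, let $\alpha,\beta,\tau>0$, and use the spline filter of order $n$. With $\mathcal M_t=V$ for all $t$, the diffusion predictor is stable on every graph if and only if

$$n=1\quad\text{and}\quad\alpha\ge2\beta^2\tau^2. \tag{IV.1}$$

For $\alpha=0$ and $\tau\le1$, the recursion is nonexpansive in the maximum norm, because $\mathbf C_1$ is stochastic. The blow-up is thus caused by the smoothing term. The graphs we construct have widely differing degrees, and we do not claim instability on the datasets of [1].

**Remark IV.4.** A change of inner product, as in [13], removes this obstruction. Measure the last term of (I.1) in the norm $\|\mathbf D^{1/2}\cdot\|$. In the variable $\mathbf D^{1/2}\mathbf x$ the predictor matrices are symmetric, and the proof of Theorem III.1 uses only the convexity of the other terms. Hence (III.2) implies (III.1), in the weighted norm, on every graph. Only the diagonal of the ℓ₂ Hessian changes, so the sparsity used by the distributed solvers in [1] is preserved.

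## V. A Barrier for Multi-Lag Prediction

Apply a predictor to the true past of the signal $\mathbf x_t=\cos(\omega t+\varphi)\mathbf 1$. The prediction error has amplitude $|a_0(e^{i\omega})|$. For $0<\Omega<\pi$, set

$$\mathcal E(\Omega)=\max_{|\omega|\le\Omega}|a_0(e^{i\omega})|.$$

This is a lower bound on the worst relative error over graph signals of temporal bandwidth $\Omega$, and it equals that error for scalar predictors. Repeating the last snapshot gives $2\sin(\Omega/2)$. Without a stability requirement the infimum is zero [2]. For instance, $a_0=(1-z)^P$ gives $(2\sin(\Omega/2))^P$, which tends to zero when $\Omega<\pi/3$.

**Theorem V.1.** Let $p=2$, and fix a spline order and $\alpha>0$. If a predictor is stable for all regular graphs, all $\beta>0$ and all patterns, then

$$\mathcal E(\Omega)\ge\tan(\Omega/4),\qquad0<\Omega<\pi. \tag{V.1}$$

For each $\Omega$, unconditionally stable predictors come arbitrarily close to equality.

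The gain from using more lags is therefore at most

$$\frac{2\sin(\Omega/2)}{\tan(\Omega/4)}=4\cos^2(\Omega/4)<4.$$

For linear trends we can give the optimum for each number of lags.

**Proposition V.2.** Suppose that a predictor with $P$ lags satisfies the hypothesis of Theorem V.1 and reproduces constants, i.e. $a_0(1)=0$. Its error at each vertex on the ramp $\mathbf x_t=t\mathbf 1$ is

$$\sum_ll\,c_l(0)\ \ge\ \frac1{1+\cos\frac{\pi}{P+1}}\ >\ \frac12.$$

An unconditionally stable predictor attains the first bound.

Theorem V.1 requires stability on many graphs and for small $\beta$. A barrier of the same order remains when the graph and the weights are fixed.

**Theorem V.3.** Fix any graph, any $\mathbf H$ with $\mathbf H\mathbf 1=\mathbf 0$, $\alpha\ge0$, $\beta>0$ and $p\in\{1,2\}$. If the recursion is stable under every periodic pattern with $\mathcal M_t\in\{\emptyset,V\}$, then

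$$\mathcal E(\Omega)\ge\frac{\Omega}{24(1+2\beta)},\qquad0<\Omega\le2\pi/3. \tag{V.2}$$

**Remark V.4.** Once positive realness is known to be necessary, (V.1) follows from a disc version of the bandwidth bound for passive media [14]. Proposition V.2 is an analogue of Dahlquist's barrier [11]. Theorem V.3 needs a different argument, because its hypothesis does not imply positive realness (see Section VI-A). Its proof, like that of Theorem IV.3, borrows from [15] the idea that a stable range of gains forces an analytic function to omit a ray.

## VI. Examples

### A. Blow-up on a circulant graph with eight vertices

Take the scalar predictor with $a_0(z)=(1-\tfrac34z)^2$, which is a stable autoregressive model.

First let $\alpha=0$. Each vertex then follows $y_t=g_t(\tfrac32y_{t-1}-\tfrac9{16}y_{t-2})$ with $g_t\in[0,1]$. Since $y_t$ is affine in each gain, it suffices to bound it for gains in $\{0,1\}$. After a zero gain the state is $(0,y)$. A run of $j$ unit gains followed by another zero gain multiplies $y$ by $-j(3/4)^{j+1}$, which has modulus at most $243/256$. So errors stay bounded under every pattern.

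Now use the 8-cycle with $p=n=2$, $\alpha=0.4$, $\beta=0.02$ and $\mathcal M_t=\{t,t+4\}$ modulo 8. Seek an undisturbed solution $e_t(v)=z^{-t}y(v-t)$ with $y(v+4)=-y(v)$. Expanding $y$ in Fourier modes shows that one exists if

$$\Phi(z):=1+\frac14\sum_{\xi=\pm\pi/4,\,\pm3\pi/4}\frac1{2\alpha\sin^8(\xi/2)+2\beta a_0(ze^{i\xi})}=0.$$

The denominators are positive at $z=0$ and nonreal for $0<z\le1$. Thus $\Phi$ is real and continuous on $[0,1]$, with $\Phi(0)>0$. Direct evaluation gives

$$\Phi(1)\approx1+12.5\,(-0.2052+0.0776)<0.$$

Hence $\Phi$ has a zero in $(0,1)$. Turning on the spatial penalty has made the recursion blow up.

### B. The cost of stability

Table I evaluates $\mathcal E(\Omega)$ from the closed formulas. The second predictor is $\frac43\mathbf x_{t-1}-\frac13\mathbf x_{t-2}$. It has $\operatorname{Re}a_0(e^{i\omega})=\frac23(1-\cos\omega)^2$, so it is unconditionally stable although $\sum_l|c_l|=5/3$. It is the optimizer in Proposition V.2 for $P=2$.

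TABLE I: Worst relative prediction error $\mathcal E(\Omega)$ of scalar predictors.

| $a_0(z)$ | Unconditionally stable | $\Omega=\pi/4$ | $\Omega=\pi/10$ | $\Omega=\pi/50$ |
|---|---|---|---|---|
| $1-z$ | yes | 0.765 | 0.313 | 0.0628 |
| $(1-z)(1-z/3)$ | yes | 0.612 | 0.216 | 0.0419 |
| $(1-z)^2$ | no | 0.586 | 0.0979 | 0.0039 |
| $(1-z)^3$ | no | 0.448 | 0.0306 | 0.00025 |
| Barrier (V.1) | | 0.199 | 0.0787 | 0.0157 |

## VII. Conclusions

We have characterized the predictors for which online ℓ₂ recovery is stable for all graphs, weights and corruption patterns. However many lags they use, they improve on repeating the last snapshot by less than a factor of four in worst-case bandlimited prediction. These results concern fixed predictors and worst-case patterns. We have not determined the best constant in (V.2), or the conditions for mean-square stability under independent random corruption.

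## VIII. Appendix

### A. Proof of Theorem III.1

Let $f_t$ be the sum of the first two terms in (I.1). It is convex, and optimality says that $2\beta$ times the prediction minus the output is a subgradient of $f_t$ at the output. Put $\hat{\mathbf e}_t=\sum_l\mathbf C_l\mathbf e_{t-l}$. Monotonicity of the subdifferential gives

$$\langle\mathbf e_t,\mathbf e_t-\hat{\mathbf e}_t\rangle\le\langle\mathbf e_t,\mathbf d_t\rangle. \tag{VIII.1}$$

On vector trigonometric polynomials, use the semi-inner product

$$\langle\mathbf u,\mathbf v\rangle_R=\frac1{2\pi}\int_{-\pi}^{\pi}\mathbf u(\omega)^*\mathbf R(\omega)\mathbf v(\omega)\,d\omega.$$

Set $\mathbf s_t(\omega)=2\sum_{l\ge1}e^{il\omega}\mathbf e_{t-l}$ and $\sigma_t=\|\mathbf s_t\|_R$, so that $\sigma_0=0$. A constant real vector $\mathbf v$ satisfies $\|\mathbf v\|_R=\|\mathbf v\|$ and $\langle\mathbf v,\mathbf s_t\rangle_R=-\langle\mathbf v,\hat{\mathbf e}_t\rangle$. In particular, $\|\hat{\mathbf e}_t\|\le\sigma_t$.

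Since $\mathbf s_{t+1}=e^{i\omega}(\mathbf s_t+2\mathbf e_t)$, we have $2\|\mathbf e_t\|\le\sigma_{t+1}+\sigma_t$. By (VIII.1),

$$\sigma_{t+1}^2-\sigma_t^2=4\langle\mathbf e_t,\mathbf e_t-\hat{\mathbf e}_t\rangle\le2(\sigma_{t+1}+\sigma_t)\|\mathbf d_t\|.$$

Thus $\sigma_{t+1}\le\sigma_t+2\|\mathbf d_t\|$. Finally, (VIII.1) gives $\|\mathbf e_t\|\le\sigma_t+\|\mathbf d_t\|$, and (III.1) follows. ∎

### B. From small matrices to graphs

Let $\mathbf F$ be a symmetric, nonnegative, irreducible matrix of size at least two, with row sums $r_j$. For masses $m_j>0$, define

$$\Lambda_{jk}=\delta_{jk}-\sqrt{m_j/m_k}\;F_{jk}/r_j. \tag{VIII.2}$$

**Lemma VIII.1.** Suppose that (II.1), with $\boldsymbol\Lambda$ in place of $\mathbf L$, blows up under a periodic sequence of coordinate projections. Then it blows up on an unweighted graph whose vertices split into classes of sizes proportional to the $m_j$, with $\mathcal M_t$ the corresponding unions of classes. If $m_j=r_j$ for all $j$, the graph can be taken regular. Here the $m_j$ may first need an arbitrarily small perturbation.

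*Proof.* By openness we may take $\mathbf F$ and the $m_j$ rational, keeping $m_j=r_j$ if it holds. Choose $\rho>0$ such that all $d_{jk}=\rho F_{jk}/m_j$ are integers. Take disjoint sets $V_j$ whose sizes are even, proportional to $m_j$, and larger than every $d_{kl}$.

Put a $d_{jj}$-regular graph on $V_j$. Since $|V_j|d_{jk}=|V_k|d_{kj}$, we can join $V_j$ to $V_k$ by a bipartite graph with degrees $d_{jk}$ and $d_{kj}$. Now pass to a connected component. By irreducibility it meets every class, and counting edges shows that its class sizes are still proportional to $m_j$.

Vertices of $V_j$ have degree $\rho r_j/m_j$. The span of the class indicators is invariant under $\mathbf W$, $\mathbf D$ and $\mathbf B_t$, and hence under $\mathbf L$ and $\mathbf L^T$. In the orthonormal basis of normalized indicators, these two act as $\boldsymbol\Lambda$ and $\boldsymbol\Lambda^T$. ∎

**Lemma VIII.2.** Let $h(\lambda)=(\lambda/2)^n$ and $\alpha,\beta>0$. Let $\mathbf T$ be lower triangular, with diagonal entries in $(0,1]$ and other entries nonpositive. Let $\mathbf g$ be a nonnegative vector. If

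$$\mathbf I+2\beta a(z,\mathbf T)+2\alpha h(\mathbf T)^Th(\mathbf T)+\mathbf g\mathbf g^T \tag{VIII.3}$$

is singular for some $z\in\mathbb D$, then the ℓ₂ recursion blows up on some graph with $\mathcal M_t=V$ for all $t$.

*Proof.* The matrix $\mathbf T^{-1}$ is entrywise nonnegative, so $\mathbf w^T=2^n(2\alpha)^{-1/2}\mathbf g^T\mathbf T^{1-n}$ is nonnegative. Put

$$\mathbf S=\begin{bmatrix}\mathbf T&\mathbf 0\\-\mathbf w^T&0\end{bmatrix},\qquad\text{so that}\qquad h(\mathbf S)=\begin{bmatrix}h(\mathbf T)&\mathbf 0\\-(2\alpha)^{-1/2}\mathbf g^T&0\end{bmatrix}.$$

The matrix $\mathbf I+2\beta a(z,\mathbf S)+2\alpha h(\mathbf S)^Th(\mathbf S)$ is block triangular with first block (VIII.3). It therefore has a null vector $\mathbf v\ne\mathbf 0$. It is positive definite at zero, so $z\ne0$. Then $z^{-t}\mathbf v$ is a growing solution of the uncorrupted recursion for $\mathbf S$.

By openness and Lemma VIII.1, it remains to approximate $0\oplus\mathbf S$ by matrices (VIII.2). After a small perturbation, we may assume that the diagonal of $\mathbf S$ lies in $(0,1)$. Index $\mathbf S$ by $1,\dots,K$ and the extra coordinate by $0$. Set

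$$m_0=\epsilon^{-2K-2},\qquad m_j=\epsilon^{-2j}\ \ (j\ge1),\qquad r_j=\eta^j\ \ (j\ge0),$$

$$F_{j0}=r_jS_{jj}\ \ (j\ge1),\qquad F_{jk}=r_j|S_{jk}|\epsilon^{j-k}\ \ (j>k\ge1).$$

Extend $\mathbf F$ symmetrically and choose its diagonal to give row sums $r_j$. For small $\epsilon$ and $\eta$ this diagonal is positive, and $\mathbf F$ is irreducible.

Let $\eta\to0$ with $\epsilon$ fixed. The entries of $\boldsymbol\Lambda$ above the diagonal tend to zero, and so does $\Lambda_{00}$. For $j\ge1$,

$$\Lambda_{jk}=S_{jk}\ \ (1\le k<j),\qquad\Lambda_{j0}=-\epsilon^{K+1-j}S_{jj},\qquad\Lambda_{jj}\to S_{jj}+O(\epsilon).$$

Letting $\epsilon\to0$ completes the proof. ∎

### C. Proof of Theorem III.2

Both parts use the following observation. If $\sum_lc_l(\lambda)\cos l\omega>1$, then some $\zeta>1$ satisfies $\sum_lc_l(\lambda)\cos(l\omega)\zeta^{-l}=1$. Suppose that a periodic sequence of vectors $\mathbf u_t$ satisfies

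$$\langle\mathbf u_t,\mathbf u_s\rangle=\cos\omega(t-s),\qquad\mathbf C_l\mathbf u_t=c_l(\lambda)\mathbf u_t. \tag{VIII.4}$$

Then $\zeta^t\mathbf u_t$ solves the undisturbed recursion with $\mathbf u_t\mathbf u_t^T$ in place of $\mathbf Q_t$. By openness, every sufficiently close recursion with the same period blows up.

*Part (ii).* By continuity, we may assume that $\omega\in2\pi\mathbb Z/N$ and $\lambda=1-\cos\xi$, where $\xi=2\pi j/N$, $N\ge4$ is a power of two and $j$ is odd. On the $N$-cycle, the vectors

$$u_t(v)=\sqrt{2/N}\cos(\xi v-\omega t)$$

satisfy (VIII.4). Let $\mathcal M_t$ consist of the two vertices with $\xi v-\omega t\equiv\pm\pi/2$, and take $h(\mu)=\mu(\mu-\lambda)$.

The kernel of $\mathbf H$ is spanned by $\mathbf 1$, $\mathbf u_t$ and the vector $\sin(\xi v-\omega t)$. A combination of these vanishes on $\mathcal M_t$ exactly when it is a multiple of $\mathbf u_t$. Hence $\mathbf Q_t\to\mathbf u_t\mathbf u_t^T$ as $\beta\to0$.

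*Part (i).* We may assume that $\omega\in2\pi\mathbb Z/N$, with $N$ divisible by four. Use three large classes, indexed by $\theta\in\{0,2\pi/3,4\pi/3\}$, and $N$ small classes, indexed by the angles $\phi=2\pi k/N$. The only nonzero entries of $\mathbf F$ are among

$$F_{\theta\phi}=F_{\phi\theta}=\tfrac\epsilon3\big(1+\cos(\theta-\phi)\big),\qquad F_{\theta\theta}=1-\nu,\qquad\text{where }\nu=N\epsilon/3.$$

Then $r_\theta=1$ and $r_\phi=\epsilon$. Take $m=r$. The matrix $\boldsymbol\Lambda$ is symmetric and tends to $\mathbf 0_3\oplus\mathbf I_N$ as $\epsilon\to0$.

The normalized constant vectors on the two groups of classes span an invariant plane. For each phase $\psi$, so do $(\sqrt{2/3}\cos(\theta-\psi),\mathbf 0)$ and $(\mathbf 0,\sqrt{2/N}\cos(\phi-\psi))$. On these planes $\boldsymbol\Lambda$ acts, respectively, as

$$\begin{bmatrix}\nu&-\sqrt\nu\\-\sqrt\nu&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}\nu&-\sqrt\nu/2\\-\sqrt\nu/2&1\end{bmatrix}.$$

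The smaller eigenvalues lie in $[0,\nu]$. Let $\mathbf v_*$ and $\mathbf v_\psi$ be the corresponding unit eigenvectors with positive coordinates in these bases. Their second coordinates are asymptotic to $\sqrt\nu$ and $\sqrt\nu/2$, and $\langle\mathbf v_\psi,\mathbf v_{\psi'}\rangle=\cos(\psi-\psi')$. These vectors span a three-dimensional space $\mathcal S$. All eigenvalues on $\mathcal S^\perp$ are at least one.

Put $\mathbf u_t=\mathbf v_{\omega t}$, and observe only the two classes $\phi=\omega t\pm\pi/2$. Then $\mathbf B_t\mathbf u_t=\mathbf 0$. So $\mathbf u_t$ is an eigenvector of $\mathbf K_t=\mathbf B_t+2\alpha\mathbf H^2$ with eigenvalue $O(\epsilon^{2n})$.

Let $\mathbf x\perp\mathbf u_t$. Write $\mathbf x=\mathbf y+\mathbf w$, with $\mathbf y$ in the span of $\mathbf v_*$ and $\mathbf v_{\omega t+\pi/2}$, and $\mathbf w\in\mathcal S^\perp$. On the two observed classes, the first of these vectors has equal entries and the second has opposite entries, all of order $\sqrt\epsilon$. Thus, with $c>0$ independent of $\epsilon$,

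$$c\sqrt\epsilon\,\|\mathbf y\|\le\|\mathbf B_t\mathbf y\|\le\|\mathbf B_t\mathbf x\|+\|\mathbf w\|,\qquad\|\mathbf w\|\le2^n\|\mathbf H\mathbf x\|.$$

It follows that $\mathbf x^T\mathbf K_t\mathbf x\ge c'\epsilon\|\mathbf x\|^2$, with $c'>0$ independent of $\epsilon$.

Choose $\epsilon=\beta^{2/3}$. As $\beta\to0$, we have $\epsilon^{2n}/\beta\to0$ and $\epsilon/\beta\to\infty$, so $\mathbf Q_t-\mathbf u_t\mathbf u_t^T\to\mathbf 0$. The $\mathbf u_t$ converge to null vectors of $\mathbf 0_3\oplus\mathbf I_N$, and the limits satisfy (VIII.4) with $\lambda=0$. The observation and Lemma VIII.1 give blow-up on a regular graph for all small $\beta$.

To make the corrupted fraction small, add one always-observed class with a large diagonal entry of $\mathbf F$. Connect it to another class by an entry $\delta$, keeping $m=r$. As $\delta\to0$, the new matrix tends to $\boldsymbol\Lambda\oplus0$, so the blow-up persists. ∎

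### D. Proofs of Theorems IV.1 and IV.3

In Lemma VIII.2, take

$$\mathbf T=\begin{bmatrix}\lambda&0\\-\Gamma&\lambda\end{bmatrix},\qquad\mathbf g=\begin{bmatrix}1\\1\end{bmatrix}.$$

If the term containing $\alpha$ is omitted, the determinant of (VIII.3) is

$$\big(2+2\beta a(z,\lambda)\big)^2-1+2\beta\Gamma\,\partial_\lambda a(z,\lambda). \tag{VIII.5}$$

*Theorem IV.1.* Choose $\lambda\in(0,1)$ such that $\partial_\lambda a(\cdot,\lambda)$ is a nonzero polynomial. This polynomial vanishes at $z=0$. Dividing (VIII.5) by $\Gamma$ and applying Hurwitz's theorem, we find a zero in $\mathbb D$ for large $\Gamma$. Such a zero persists for all small $\alpha>0$, and Lemma VIII.2 applies. ∎

*Theorem IV.3, $n\ge2$.* Here $\partial_\lambda a=\tau z$. Choose $\Gamma$ so that (VIII.5) has a zero in $\mathbb D$ at $\lambda=0$. At $\lambda=0$ we have $\mathbf T^2=\mathbf 0$, so the omitted term vanishes for every $\alpha$. A zero of the full determinant therefore persists for small $\lambda>0$, and Lemma VIII.2 applies.

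*Theorem IV.3, $n=1$ and $\alpha\ge2\beta^2\tau^2$.* Let $\mathbf v$ be a complex unit eigenvector of $\mathbf Q_t\mathbf C_1$ with eigenvalue $\mu$, and let $s=\|\mathbf L\mathbf v\|$. Then

$$|\mu|\,(1+2\beta+\alpha s^2/2)=2\beta\,|\mathbf v^*(\mathbf I-\tau\mathbf L)\mathbf v|\le2\beta(1+\tau s).$$

Since $1+\alpha s^2/2\ge1+\beta^2\tau^2s^2\ge2\beta\tau s$, we obtain $|\mu|\le1$.

*Theorem IV.3, $n=1$ and $\alpha<2\beta^2\tau^2$.* We use the classical Carathéodory bounds [16]. If $f$ is analytic on $\mathbb D$ with $\operatorname{Re}f>0$ and $f(0)=1$, then

$$|f'(0)|\le2,\qquad|f(z)|\le\frac{1+|z|}{1-|z|}. \tag{VIII.6}$$

Set $s=1/(\beta\tau)$. Then

$$k_0:=1+2\beta+\alpha s^2/2\ <\ k_1:=2\beta(1+\tau s).$$

Let $\mathbf Z$ be the $K\times K$ lower shift, and put

$$\mathbf T=\mathbf I-(1+s)\mathbf Z,\qquad\mathbf u=\mathbf 1/\sqrt K,$$

$$\mathbf A_0=(1+2\beta)\mathbf I+\tfrac\alpha2\mathbf T^T\mathbf T,\qquad\mathbf A_1=2\beta(\mathbf I-\tau\mathbf T).$$

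Suppose that no graph blows up. By Lemma VIII.2, $\mathbf A_0-z\mathbf A_1+\kappa\mathbf u\mathbf u^T$ is invertible for all $z\in\mathbb D$ and $\kappa\ge0$. Hence

$$\varphi_K(z)=\mathbf u^T(\mathbf A_0-z\mathbf A_1)^{-1}\mathbf u$$

is analytic on $\mathbb D$, and $1+\kappa\varphi_K$ never vanishes. Also $0<\varphi_K(0)\le1$. Thus $\varphi_K$ omits the negative axis, and by the open mapping theorem it omits zero too. Applying (VIII.6) to $\sqrt{\varphi_K/\varphi_K(0)}$ shows that the $\varphi_K$ are uniformly bounded on compact subsets of $\mathbb D$.

As $K\to\infty$, both $\mathbf T\mathbf u+s\mathbf u$ and $\mathbf T^T\mathbf u+s\mathbf u$ tend to zero in norm, while $\|\mathbf T\|$ and $\|\mathbf A_0^{-1}\|$ stay bounded. So the $j$th Taylor coefficient $\mathbf u^T(\mathbf A_0^{-1}\mathbf A_1)^j\mathbf A_0^{-1}\mathbf u$ tends to $k_1^j/k_0^{j+1}$. By Montel's theorem, $\sum_jk_1^jz^j/k_0^{j+1}$ converges throughout $\mathbb D$. This contradicts $k_1>k_0$. ∎

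### E. Proofs of Theorem V.1 and Proposition V.2

Let $J=\{e^{i\omega}:|\omega|\le\Omega\}$ and $\gamma=\tan(\Omega/2)$. The map $w=(1-z)/(1+z)$ sends $\mathbb D$ onto the right half-plane and $J$ onto $[-i\gamma,i\gamma]$. The harmonic measure of $J$ at $x\in[0,1)$ is therefore

$$\chi(x)=\frac2\pi\arctan\Big(\gamma\,\frac{1+x}{1-x}\Big).$$

The following lemma is a disc version of the argument in [14].

**Lemma VIII.3.** Let $f$ be analytic on $\mathbb D$ with $\operatorname{Re}f>0$, and suppose that $\limsup|f|\le\eta$ at every point of $J$. If $x\in[0,1)$ and $f(x)$ is real, then

$$\eta\ge f(x)\tan\big(\pi\chi(x)/4\big).$$

*Proof.* For $\eta'>\eta$, let $U(w)$ be the angle subtended at $w$ by the segment $[-i\eta',i\eta']$. On the right half-plane, $U$ is harmonic and takes values in $(0,\pi)$. It is at least $\pi/2$ where $|w|\le\eta'$. The maximum principle for bounded harmonic functions gives

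$$2\arctan\big(\eta'/f(x)\big)=U(f(x))\ge\tfrac\pi2\chi(x).$$

Let $\eta'\downarrow\eta$. ∎

*Theorem V.1.* By Theorem III.2(i), $\operatorname{Re}a_0\ge0$ on the unit circle. Since $a_0(0)=1$, we have $\operatorname{Re}a_0>0$ on $\mathbb D$. Lemma VIII.3 with $x=0$ and $\chi(0)=\Omega/\pi$ gives (V.1).

For sharpness, use the principal square root to define

$$f_*(z)=\frac{w+\sqrt{w^2+\gamma^2}}{1+\sqrt{1+\gamma^2}},\qquad w=\frac{1-z}{1+z}.$$

This function has real Taylor coefficients, positive real part on $\mathbb D$, and $f_*(0)=1$. It extends continuously to the closed disc minus $\{-1\}$. On $J$ we have $w=iy$ with $|y|\le\gamma$, so

$$|f_*|=\frac{\gamma}{1+\sqrt{1+\gamma^2}}=\tan(\Omega/4).$$

As $\rho\uparrow1$, $f_*(\rho z)$ converges to $f_*$ uniformly on $J$. For fixed $\rho<1$, its Taylor polynomials converge uniformly on the closed disc, where its real part has a positive minimum. Those of high degree satisfy Corollary IV.2(b), and so give the required predictors. ∎

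*Proposition V.2.* Write $c_l=c_l(0)$. Since $\sum_lc_l=1$, the ramp error is $\sum_llc_l$, and

$$\operatorname{Re}a_0(e^{i\omega})=\sum_lc_l(1-\cos l\omega)=(1-\cos\omega)\,q(\omega).$$

Here $q$ is a cosine polynomial of degree at most $P-1$, and $q\ge0$ by Theorem III.2(i). The function $(1-\cos l\omega)/(1-\cos\omega)$ has mean $l$, so the mean of $q$ is $q_0=\sum_llc_l$. Taking means in the display gives $1=q_0-q_1$, where $q_1$ is the mean of $q\cos\omega$.

Fejér's inequality [17] states that nonnegative cosine polynomials of degree at most $P-1$ satisfy $|q_1|\le q_0\cos\frac\pi{P+1}$, with equality possible for either sign of $q_1$. This proves the bound. An extremal $q$ with $q_1\le0$, normalized by $q_0-q_1=1$, defines a scalar predictor that attains it. ∎

### F. Proof of Theorem V.3

Take zero measurements and initial snapshots, and disturbances $\delta_t\mathbf 1$. Constant signals have zero spatial penalty, so for both values of $p$ we obtain $\mathbf e_t=y_t\mathbf 1$, where

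$$(1+\kappa_t)y_t=\sum_lc_l(0)y_{t-l}+\delta_t. \tag{VIII.7}$$

Here $\kappa_t=0$ for a lost snapshot and $\kappa_t=1/(2\beta)$ for an observed one.

By hypothesis, every finite product of the two companion matrices has spectral radius at most one. The Berger–Wang theorem [18] states that the joint spectral radius of a finite set of matrices equals the supremum, over all $k$ and all products of length $k$, of the $k$th root of the spectral radius. So products of length $t$ have norm at most $e^{o(t)}$, uniformly. The same bound holds for products of convex combinations. The companion matrix is affine in $1/(1+\kappa_t)$, so (VIII.7) has no exponential growth for *any* sequence $\kappa_t\in[0,1/(2\beta)]$.

Let $\delta_t$ be the unit impulse at $t=0$. Taking $\kappa_t\equiv0$ shows that $1/a_0(z)=\sum_t\psi_tz^t$ is analytic on $\mathbb D$.

Next fix $m\ge1$ and $\kappa\in(0,1/(2\beta)]$. Take $\kappa_t=\kappa$ when $m$ divides $t$, and $\kappa_t=0$ otherwise. The functions

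$$Y_m(z)=\sum_jy_{jm}z^j,\qquad\Psi_m(z)=\sum_j\psi_{jm}z^j$$

are analytic on $\mathbb D$, and (VIII.7) reads

$$\sum_ty_tz^t=\frac{1-\kappa Y_m(z^m)}{a_0(z)}.$$

Extracting the powers divisible by $m$ gives $Y_m=\Psi_m(1-\kappa Y_m)$. Equivalently,

$$(1-\kappa Y_m)(1+\kappa\Psi_m)=1.$$

Since $\Psi_m$ does not depend on $\kappa$, it omits the ray $(-\infty,-2\beta]$. Hence $G_m=(\Psi_m+2\beta)/(1+2\beta)$ has a square root with positive real part and value one at zero. By (VIII.6),

$$|\psi_m|\le4(1+2\beta)\qquad\text{for all }m\ge1.$$

Consequently, for $0\le x<1$,

$$0<G_1(x)\le1+\frac{4x}{1-x}\le2\,\frac{1+x}{1-x}. \tag{VIII.8}$$

The function $f=G_1^{-1/2}$ has positive real part on $\mathbb D$, and

$$f^2=\frac{(1+2\beta)a_0}{1+2\beta a_0}.$$

Suppose that (V.2) fails. Then $\eta=\max_J|f|$ satisfies

$$\eta^2<\frac{\Omega}{24-\Omega}<\frac{\Omega}{21}.$$

Since $\gamma\le\sqrt3$, we can choose $x\in[0,1)$ with $(1-x)/(1+x)=\gamma/\sqrt3$. Then $\chi(x)=2/3$, and Lemma VIII.3 with (VIII.8) gives

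$$\eta^2\ge\frac{f(x)^2}3\ge\frac{\gamma}{6\sqrt3}\ge\frac{\Omega}{12\sqrt3}>\frac{\Omega}{21}.$$

This contradiction proves (V.2). ∎
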